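\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\title{Contiguous Cake Cutting:\\ Which Orderings Can Be Envy-Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cake is divided into one interval for each of $n$ agents with additive valuations, some left-to-right ordering of the agents admits an envy-free allocation. We ask what the set of all such orderings can look like. We show that for $n\ge4$, every non-empty family of orderings in which some agent never comes first is exactly this set for suitable valuations. We then show that some restriction is needed: for $n\ge5$ agents who value every non-degenerate interval positively, either all $n!$ orderings are envy-free or at least $\sqrt{(n-4)!}$ of them are not, and only a vanishing fraction of all families arise from such agents. Finally, we consider any efficiently described constraint that allows some orderings and forbids others, and prove that deciding whether an envy-free allocation can meet it is NP-hard, even for piecewise uniform valuations.
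\end{abstract}

\section{Introduction}

In \emph{cake cutting}, a divisible resource, modeled as an interval, is shared among agents who disagree about the worth of its parts. A division is \emph{envy-free} if nobody would rather have someone else's share. By the theorems of \citet{Stromquist80} and \citet{Woodall80}, envy-freeness can always be achieved while giving each agent a single interval.

Such a division places the agents in an order. If the resource is time on a machine, this is the order in which they are served, and the operator of the machine may well care about it. The existence theorem promises one suitable ordering but offers no control over it. \citet{GHS20} showed that control is computationally expensive: it is NP-hard to decide whether a prescribed ordering admits an envy-free allocation, or whether a prescribed agent can come first.

These results concern an object that does not seem to have been studied in its own right: the set of all \emph{envy-free orderings} of an instance. This set contains every ordering when the valuations are identical, and a single ordering when the agents want disjoint intervals. What can happen in between? Does the presence of some orderings force the presence of others? Can exactly the even permutations be envy-free, or all orderings but one? And is there any requirement on the ordering, however mild, whose compatibility with envy-freeness can be tested efficiently?

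\subsection{Our Contributions}

First, in Section~\ref{sec:realize} we show that the set of envy-free orderings need not have any internal structure. For $n\ge4$ agents, every non-empty family of orderings in which some agent is never leftmost is the set of envy-free orderings of an instance with positive piecewise constant densities. The construction does not rely on ties. In particular, \emph{every} non-empty family of orderings of three or more agents can be obtained by adding one agent at the right end.

Next, in Section~\ref{sec:gap} we show that the additional agent cannot be dispensed with when agents are \emph{hungry}, i.e., value every non-degenerate interval positively. For $n\ge5$ hungry agents, the number of orderings that are not envy-free is either zero or at least
\[
2^r r!\ \ge\ \sqrt{(n-4)!},\qquad\text{where } r=\lfloor (n-3)/2\rfloor .
\]
It is zero only if the agents agree on a division into $n$ intervals of equal value. The proof also locates missing orderings. It follows that hungry agents cannot produce the even permutations, and that they produce only a vanishing fraction of all families. For arbitrary valuations, at least $2^r r!$ orderings fail to be \emph{strictly} envy-free.

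Finally, in Section~\ref{sec:hard} we prove that every non-trivial, efficiently described constraint on the ordering leads to an NP-hard problem. This holds for piecewise uniform valuations, even if envy $0.001$ is tolerated. The theorem covers the ordering constraints of \citet{GHS20}, though with a smaller constant than their $0.01$. It also covers constraints as weak as forbidding one of the $n!$ orderings. The same reduction shows that it is NP-hard to decide whether a given agent can reach a given utility in an envy-free allocation, a question raised in their conclusion.

\subsection{Further Related Work}

For equitability our question has a trivial answer, since every ordering admits a contiguous equitable allocation \citep{CDP13}. The result closest to Section~\ref{sec:gap} is due to \citet{JJSY24}. They proved that hungry agents can all receive intervals worth more than $1/n$ exactly when they do not agree on a division into $n$ equal intervals. We show that the same condition forces many orderings to fail envy-freeness. \citet{JPZ25} gave lower bounds on the number of envy-free divisions, where divisions with different cuts are counted separately.

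On the computational side, \citet{KRS24} proved that for indivisible items on a line and a fixed ordering, deciding whether envy-freeness up to one item can be achieved is NP-hard. \citet{KRS26} showed that finding a contiguous envy-free allocation with no constraint on the ordering is PPAD-complete for piecewise constant valuations. Their reduction lets each agent value the location of her successor along a single cycle, which equalizes certain prices whatever the assignment. We use such a cycle in Section~\ref{sec:hard} to control the assignment itself.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. The cake is $[0,1]$, and each agent $i\in[n]$ has a valuation $v_i$ given by a non-negative density with integral $1$. A valuation is \emph{hungry} if every interval of positive length has positive value. It is \emph{piecewise constant} if its density is a step function, and \emph{piecewise uniform} if this step function takes only one non-zero value.

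A \emph{cut vector} $x$ consists of points $0=x_0\le x_1\le\dots\le x_n=1$, and its $j$th piece is $[x_{j-1},x_j]$. Pieces $1$ and $n$ are the \emph{end pieces}, and the others are the \emph{middle pieces}. An agent's \emph{favorites} in $x$ are the pieces that she values most. An \emph{ordering} is a list $\sigma=(\sigma_1,\dots,\sigma_n)$ of all agents, and the \emph{allocation} $(x,\sigma)$ gives the $j$th piece to agent $\sigma_j$. Thus all allocations in this paper are contiguous.

An allocation is \emph{envy-free} if every agent receives a favorite, and \emph{strictly envy-free} if every agent receives her unique favorite. It is \emph{$\varepsilon$-envy-free} if no agent values another piece more than $\varepsilon$ above her own. An ordering $\sigma$ has one of these properties if $(x,\sigma)$ has it for some $x$. In an envy-free allocation every agent obtains value at least $1/n$.

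An instance \emph{robustly realizes} a family $F$ of orderings if all orderings in $F$ are strictly envy-free and no other ordering is envy-free. By compactness there is then an $\varepsilon>0$ such that no ordering outside $F$ is $\varepsilon$-envy-free. Hence $F$ remains the set of envy-free orderings under all sufficiently small changes to the values of intervals.

\section{Realizing Families of Orderings}\label{sec:realize}

In this section, we show that a family can be prescribed freely as long as one agent stays away from one end of the cake.

\begin{theorem}\label{thm:realize}
Let $n\ge4$, and let $F$ be a non-empty family of orderings of $n$ agents. Suppose that some agent is first in no ordering of $F$, or that some agent is last in no ordering of $F$. Then $F$ is robustly realized by an instance with hungry piecewise constant valuations.
\end{theorem}

At a high level, all agents except the special one measure the cake almost by length. Their pieces must then have almost equal lengths, which confines the cut vector to the vicinity of $n$ line segments. The special agent rejects these segments except for some isolated stretches. On each stretch, small bonuses for the other agents select one ordering of our choice.

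We first describe the segments. Let $\bar t=1/(n(n-1))$. For $s\in[n]$ and $t\in[0,\bar t]$, define the cut vector $x^s(t)$ by
\[
x^s_j(t)=\begin{cases} j/n+jt & \text{if } j<s,\\ j/n-(n-j)t & \text{if } j\ge s.\end{cases}
\]
Its $s$th piece has length $1/n-(n-1)t$, and all other pieces have length $1/n+t$. Given a valuation $w$, let $U_s$ be the set of all $t\in[0,\bar t]$ for which the $s$th piece of $x^s(t)$ is a favorite under $w$.

\begin{lemma}\label{lem:veto}
Let $n\ge4$, $\emptyset\ne S\subseteq\{2,\dots,n\}$, and let $K$ be a positive integer. There is a hungry piecewise constant valuation $w$ such that:
\begin{enumerate}
\item[(a)] the sets $U_1,\dots,U_n$ are pairwise disjoint finite unions of closed intervals in $[0,\bar t)$, and $U_s=\emptyset$ for $s\notin S$;
\item[(b)] for each $s\in S$, at least $K$ connected components of $U_s$ contain a point $t$ at which the $s$th piece of $x^s(t)$ is the unique favorite.
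\end{enumerate}
\end{lemma}

\begin{proof}
We may ignore normalization. Let $w_j$ be the value of $[(j-1)/n,j/n]$. For $j\in[n-1]$, let $\alpha_j(t)$ be the value of $[j/n,\,j/n+jt]$ and $\beta_j(t)$ the value of $[j/n-(n-j)t,\,j/n]$. Set $\alpha_0=\beta_n=0$. The $j$th piece of $x^s(t)$ then has value
\begin{equation}\label{eq:values}
w_j+\alpha_j-\alpha_{j-1}\quad(j<s),\qquad w_s-\alpha_{s-1}-\beta_s\quad(j=s),\qquad w_j+\beta_{j-1}-\beta_j\quad(j>s).
\end{equation}
The intervals measured by $\alpha_{j-1}$ and $\beta_j$ grow from the two ends of $[(j-1)/n,j/n]$ and meet exactly at $t=\bar t$.

\textbf{Construction.} Let $s_0=\min S$ and $N=2K|S|$. Define labels $\ell_1,\dots,\ell_N$ as follows. The labels with odd index are $0$, and those with even index list the elements of $S$ in increasing order, each $K$ times. For $0\le k\le N+1$ let
\[
t_k=\frac{k\bar t}{N+1},\qquad \lambda_k=\delta^{2(N+1-k)},
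\]
where $\delta>0$ is sufficiently small in terms of $n$. For $k\in[N]$ and $j\in[n-1]$ we prescribe
\[
\alpha_j(t_k)=\begin{cases}\lambda_k&\text{if } j=\ell_k-1,\\ 3(2n-j)\lambda_k&\text{otherwise,}\end{cases}
\qquad
\beta_j(t_k)=\begin{cases}\lambda_k&\text{if } j=\ell_k,\\ 3(n+j)\lambda_k&\text{otherwise.}\end{cases}
\]
We also prescribe $w_1=1/2$ and $w_j=1-|j-s_0|\lambda_0$ for $2\le j\le n-1$. If $s_0=n$, let $w_n=1$. Otherwise let $w_n=1-\lambda_h/\delta$, where $h$ is the last index with $0<\ell_h<n$. The sequence $w_1,\dots,w_n$ strictly increases up to position $s_0$ and strictly decreases afterwards.

These requirements split the cake into finitely many intervals with prescribed values, all of which are positive for small $\delta$. Spread each value uniformly over its interval. The resulting $w$ is hungry and piecewise constant, and all $\alpha_j$ and $\beta_j$ are linear on each $[t_k,t_{k+1}]$. In particular, each $U_s$ is a finite union of closed intervals.

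\textbf{Acceptance.} Let $\ell_k=s\in S$, and evaluate \eqref{eq:values} at $t_k$. We have $w_s>1-\lambda_k$; for $s=n>s_0$ this uses $k>h$. So piece $s$ is worth more than $1-3\lambda_k$. Every other middle piece is worth at most $1-3\lambda_k$. Piece $1$ is worth at most $1/2+6n\lambda_k$. If $s<n$, then $k\le h$, so piece $n$ is worth at most $1-\lambda_k/\delta+6n\lambda_k$. Hence piece $s$ is the unique favorite in $x^s(t_k)$.

\textbf{Rejection.} For each $s\in[n]$ we choose an adjacent position $s'$. If $s\ne s_0$, take the neighbor of $s$ in the direction of $s_0$. If $s=s_0\ge3$, take $s'=s-1$, and if $s=s_0=2$, take $s'=3$. Since $n\ge4$, we always have $s'\ge2$ and $w_{s'}\ge w_s-\lambda_0$. Let $\Delta_s(t)$ be the value of piece $s'$ minus the value of piece $s$ in $x^s(t)$. By \eqref{eq:values},
\[
\Delta_s=w_{s'}-w_s+\begin{cases}2\alpha_{s-1}-\alpha_{s-2}+\beta_s&\text{if } s'=s-1,\\ 2\beta_s-\beta_{s+1}+\alpha_{s-1}&\text{if } s'=s+1.\end{cases}
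\]
If $k\in[N]$ and $\ell_k\ne s$, this gives $\Delta_s(t_k)\ge 3n\lambda_k-\lambda_0>0$. We also have $\Delta_s(\bar t)>0$, because piece $s$ is then a single point, and $\Delta_s(0)>0$ for $s\neq s_0$. For $s\notin S$, linearity between the points $t_k$ now shows that $\Delta_s>0$ everywhere, so $U_s=\emptyset$. For $s\in S$, the set $U_s$ avoids $\bar t$ and every $t_k$ with label $0$. The $K$ points with label $s$ therefore lie in different components of $U_s$, which proves (b).

\textbf{Disjointness.} The point $0$ belongs only to $U_{s_0}$. For $t>0$ and $j\ne s$, piece $j$ of $x^s(t)$ properly contains piece $j$ of $x^j(t)$. So $t\in U_s$ implies that piece $s$ of $x^s(t)$ is worth strictly more than piece $j$ of $x^j(t)$ for all $j\ne s$. This can hold for at most one $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Reflecting the cake if necessary, assume that agent $z$ is never first. Let $S$ be the set of positions that $z$ takes in orderings of $F$, and give her the valuation $w$ from Lemma~\ref{lem:veto} with $K=|F|$. To every component $J$ of every $U_s$, assign an ordering $\sigma^J\in F$ that has $z$ in position $s$. By (b), we can do so in such a way that each member of $F$ is assigned to a component containing a point where piece $s$ is the unique favorite of $z$.

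For a component $J$ of $U_s$ and $j\in[n-1]$, let $X_{J,j}=\{x^s_j(t):t\in J\}$. These compact subsets of $(0,1)$ are pairwise disjoint. Indeed, for $t<\bar t$ the point $x^s_j(t)$ lies strictly between $(j-1)/(n-1)$ and $j/(n-1)$, so it determines $j$. Its offset from $j/n$ determines $t$, which determines $J$ by (a).

For each agent $i\neq z$ we can thus choose a continuous piecewise linear function $g_i$ with $g_i(0)=g_i(1)=0$ that equals $\mathbf 1[p\le j]-\mathbf 1[s\le j]$ on a neighborhood of each $X_{J,j}$. Here $p$ and $s$ are the positions of $i$ and $z$ in $\sigma^J$. Let $v_i$ have density $1+\eta g_i'$. For small $\eta>0$, this is a normalized, hungry, piecewise constant valuation. Suppose that every cut $x_j$ lies in the chosen neighborhood of $X_{J,j}$. Then agent $i$ values piece $p$ at its length plus $\eta$, piece $s$ at its length minus $\eta$, and every other piece at its length.

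Consequently, for $t\in J\subseteq U_s$, every agent $i\ne z$ receives her unique favorite in $(x^s(t),\sigma^J)$. By the choice of the orderings $\sigma^J$, all members of $F$ are strictly envy-free.

It remains to exclude the other orderings when $\eta$ is small. Suppose that some $\tau\notin F$ is envy-free for a sequence of values $\eta\to0$, with cut vectors $x^\eta$. Passing to a subsequence, assume that $x^\eta\to x$. Let $s$ be the position of $z$ in $\tau$. In $x$, all pieces other than the $s$th have maximum length, and the $s$th is a favorite of $z$. So $x=x^s(t)$ for some $t$ in a component $J$ of $U_s$. For small $\eta$, the cuts of $x^\eta$ therefore lie in the neighborhoods belonging to $J$.

We finish with a summation argument that is standard in fair division with money \citep[see, e.g.,][]{HS19}. Each agent $i\ne z$ values her piece at least as much as the piece of $x^\eta$ that $\sigma^J$ would give her. Let $L$ be the total length of the pieces other than the $s$th. Summing over all $i\ne z$ yields
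\[
L+\eta\cdot|\{j\ne s:\tau_j=\sigma^J_j\}|\ \ge\ L+\eta(n-1).
\]
Hence $\tau=\sigma^J\in F$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:realize}
Each of the following is robustly realized by hungry piecewise constant valuations:
\begin{enumerate}
\item[(a)] the family $\{(\sigma_1,\dots,\sigma_n,n+1):\sigma\in F\}$, for any non-empty family $F$ of orderings of $n\ge3$ agents;
\item[(b)] some subfamily of $F$ of size at least $(1-1/n)|F|$, for any non-empty family $F$ of orderings of $n\ge4$ agents;
\item[(c)] some family of any prescribed size between $1$ and $n!-(n-1)!$, for $n\ge4$ agents.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), agent $n+1$ is never first. For (b), pick an agent who is first least often in $F$ and delete the orderings that start with her. For (c), use only orderings that do not start with agent $n$.
\end{proof}

\section{A Gap for Hungry Agents}\label{sec:gap}

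We now turn to families that cannot occur. Fix an ordering and $r$ disjoint pairs of positions. By swapping the agents within any subset of these pairs we obtain $2^r$ orderings, which we call an \emph{$r$-cube}. A cut vector is a \emph{consensus division} if every agent values every piece at exactly $1/n$.

\begin{theorem}\label{thm:gap}
Consider $n\ge5$ hungry agents, and let $r=\lfloor(n-3)/2\rfloor$. Either there is a consensus division, so that all orderings are envy-free, or there are $r!$ pairwise disjoint $r$-cubes that contain no envy-free ordering.
\end{theorem}

In the second case at least $2^r r!\ge\sqrt{(2r)!}\ge\sqrt{(n-4)!}$ orderings are not envy-free. Before giving the proof, we note some consequences.

\begin{corollary}\label{cor:gap}
Let $n\ge5$ and $r=\lfloor(n-3)/2\rfloor$.
\begin{enumerate}
\item[(a)] For hungry agents, the envy-free orderings cannot be exactly the even permutations, or all orderings but one.
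\item[(b)] Among all families of orderings, the fraction that occur as the set of envy-free orderings of hungry agents tends to $0$ as $n\to\infty$.
\item[(c)] For arbitrary valuations, at least $2^r r!$ orderings are not strictly envy-free.
\end{enumerate}
\end{corollary}

\begin{proof}
Every $r$-cube contains both an even and an odd permutation, which gives (a). There are at most $(n!)^2$ cubes. So a uniformly random family contains all orderings or avoids some $r$-cube with probability at most $2^{-n!}+(n!)^2\,2^{-2^r}$, which gives (b).

For (c), mix each valuation with a small amount of the uniform one. The agents become hungry, and strictly envy-free orderings remain so. If there is no consensus division, the theorem applies. If there is a consensus division $y$, consider any envy-free allocation $(x,\sigma)$. Every agent obtains at least $1/n$, so induction from the left gives $x_j\ge y_j$ and induction from the right gives $x_j\le y_j$. Thus $x=y$, and no ordering is strictly envy-free.
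\end{proof}

The idea behind Theorem~\ref{thm:gap} is to run the moving-knife procedure of \citet{DS61} as badly as possible, always serving next an agent who pushes the knife furthest to the right. To certify how far an agent pushes the knife, we use another envy-free allocation in which she accepts a small end piece. Each such certificate works for two agents, one from each end. We will find a complete bipartite graph of certificates, and each perfect matching of a suitable subgraph will give a cube of orderings for which the cake runs out.

\subsection{Proof of Theorem~\ref{thm:gap}}

All agents are hungry throughout. Let $(x,\sigma)$ be an envy-free allocation. We call a cut vector $y$ a \emph{barrier} for agent $c$ with respect to $x$ if one of her favorites in $y$ is contained in a piece of $x$. Part (a) of the next lemma is the containment argument familiar from the study of the efficiency of envy-free divisions \citep{Gale93}.

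\begin{lemma}\label{lem:barrier}
Let $(x,\sigma)$ be envy-free.
\begin{enumerate}
\item[(a)] Suppose that a favorite $Y$ of agent $c$ in $y$ is contained in a piece $X$ of $x$. Then her piece in $(x,\sigma)$ is not a proper subset of a piece of $y$. If it equals a piece of $y$, then $X=Y$ and $X$ is one of her favorites in $x$.
\item[(b)] For $2\le s\le n-1$, let $y^{(s)}$ be a barrier for $\sigma_s$ with respect to $x$. Suppose that
\[
x_1\ge y^{(2)}_1,\qquad y^{(s)}_s\ge y^{(s+1)}_s\quad(2\le s\le n-2),\qquad y^{(n-1)}_{n-1}\ge x_{n-1}.
\]
Then $x$ and $y^{(s)}$ have the same $s$th piece for all $2\le s\le n-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z$ be the piece of $c$ in $(x,\sigma)$, and suppose that it is contained in a piece $Y'$ of $y$. Then $v_c(Z)\ge v_c(X)\ge v_c(Y)\ge v_c(Y')\ge v_c(Z)$, so equality holds throughout. Hence $X$ is a favorite of $c$, and since she is hungry, $Z=Y'$ and $X=Y$.

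(b) By (a), the inequality $x_{s-1}\ge y^{(s)}_{s-1}$ implies $x_s\ge y^{(s)}_s$, and if the former is strict then so is the latter. By induction, both hold for all $s$. A strict inequality at any step would propagate and give $x_{n-1}>y^{(n-1)}_{n-1}$, contrary to the assumption.
\end{proof}

We may assume the following property.
\begin{quote}
$(\ast)$ For any three distinct agents $e,f,g$ and any position $2\le s\le n-1$, some envy-free ordering has $e$ first, $f$ last, and $g$ in position $s$.
\end{quote}
Indeed, the orderings with three prescribed positions can be partitioned into $(n-3)!/2^r\ge r!$ cubes, so the theorem holds if $(\ast)$ fails.

For distinct agents $e,f$, let $G_{ef}$ be the set of cut vectors of envy-free allocations with $e$ first and $f$ last. This set is compact, and it is non-empty by $(\ast)$.

\begin{lemma}\label{lem:bipartite}
There are distinct agents $a,b$, a set $W\subseteq[n]\setminus\{b\}$ of size $r+1$, and cut vectors $y^{cd}\in G_{cd}$ for all $c\notin W$ and $d\in W$, such that every $x\in G_{ab}$ satisfies $x_1\ge y^{cd}_1$ and $x_{n-1}\le y^{cd}_{n-1}$.
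\end{lemma}

\begin{proof}
Let $p_{ef}$ be the minimum length of the first piece over $G_{ef}$, and $q_{ef}$ the minimum length of the last piece. Put $M_f=\max_{e\ne f}p_{ef}$. Let $W$ consist of $r+1$ agents with the smallest values $M_f$, and let $P=\min_{f\notin W}M_f$. Among the pairs $(e,f)$ with $f\notin W$ and $p_{ef}\ge P$, let $(a,b)$ maximize $q_{ef}$.

Fix $c\notin W$ and $d\in W$, and choose $y=y^{cd}\in G_{cd}$ with $y_1=p_{cd}$. Then $y_1\le M_d\le P\le p_{ab}$, which is the first inequality. Since $c\notin W$, there is an agent $e$ with $p_{ec}\ge P$, and $q_{ec}\le q_{ab}$ by the choice of $(a,b)$. Take $x'\in G_{ec}$ whose last piece has length $q_{ec}$. The first piece of $y$ is a favorite of $c$, and it is contained in the first piece of $x'$. By Lemma~\ref{lem:barrier}(a), the last piece of $x'$, which belongs to $c$, is not a proper subset of the last piece of $y$. So $1-y_{n-1}\le q_{ec}\le q_{ab}$, which is the second inequality.
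\end{proof}

Thus $y^{cd}$ is a barrier for both $c$ and $d$ with respect to every $x\in G_{ab}$.

\paragraph{Building the cubes.} Put $a$ first and $b$ last. The other agents fall into two \emph{sides}, those in $W$ and those outside it. Since $n\ge2r+3$, each side has at least $r\ge1$ agents. We fill the middle positions from left to right.
\begin{enumerate}
\item For $s=2,\dots,n-2r-1$, consider all $y^{cd}$ for which $c$ and $d$ are both unplaced, and let $y^{(s)}$ be one whose $s$th cut is largest. Some side has more than $r$ unplaced agents. Put whichever of $c,d$ belongs to that side in position $s$.
\item Exactly $r$ agents now remain on each side. Choose any of the $r!$ perfect matchings between the two sides.
\item For $s=n-2r,n-2r+2,\dots,n-2$, take an unplaced matched pair $(c,d)$ for which $y^{cd}_{s+1}$ is largest. Set $y^{(s)}=y^{(s+1)}=y^{cd}$, and put $c$ and $d$ in positions $s$ and $s+1$, in either order.
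\end{enumerate}
Ties are broken by a fixed rule. Each matching yields an $r$-cube. The matching can be read off from any ordering in its cube, so the $r!$ cubes are disjoint. The following claim therefore completes the proof.

\begin{claim}
If one of these orderings is envy-free, then there is a consensus division.
\end{claim}

\begin{proof}
Let $(x,\sigma)$ be envy-free with $\sigma$ as constructed, so that $x\in G_{ab}$. The greedy choices ensure that $y^{(s)}_s\ge y^{(s+1)}_s$ for $2\le s\le n-2$, and Lemma~\ref{lem:bipartite} supplies the other assumptions of Lemma~\ref{lem:barrier}(b). Hence the piece of each middle agent $\sigma_s$ is a piece of $y^{(s)}$. By Lemma~\ref{lem:barrier}(a), the end piece that she holds in $y^{(s)}$ is also an end piece of $x$, and it is one of her favorites in $x$. This has two consequences.

First, every agent, including $a$ and $b$, has an end piece of $x$ among her favorites. So if $x'$ is the cut vector of an envy-free allocation with $x'_1\ge x_1$ and $x'_{n-1}\le x_{n-1}$, then $x$ is a barrier for all agents with respect to $x'$. Lemma~\ref{lem:barrier}(b) shows that for envy-free allocations,
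\begin{equation}\label{eq:rigid}
x'_1\ge x_1\ \text{ and }\ x'_{n-1}\le x_{n-1}\quad\Longrightarrow\quad x'=x.
\end{equation}
Second, fix a matched pair $(c,d)$. Then $x$ has the same end pieces as $y^{cd}$, the first being a favorite of $c$ and the last a favorite of $d$.

Call a pair $(e,f)$ \emph{rigid} if $G_{ef}=\{x\}$. By the second consequence, Lemma~\ref{lem:bipartite} and \eqref{eq:rigid}, the pair $(a,b)$ is rigid. If $(e,f)$ is rigid, then by $(\ast)$ all middle pieces of $x$ are favorites of every agent other than $e$ and $f$.

Let $A$ be the set of agents whose favorites in $x$ include pieces $2,\dots,n$. Let $B$ be the set of agents whose favorites include pieces $1,\dots,n-1$. An agent in $A$ values the first piece of $x$ at most $1/n$, so $x'_1\ge x_1$ in every envy-free allocation where she comes first. The symmetric statement holds for $B$. By \eqref{eq:rigid}, every pair of distinct agents $(e,f)\in A\times B$ is rigid.

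Rigidity of $(a,b)$ shows that $d\in A$, that $c\in B$, and that all agents other than $a,b$ lie in $A\cup B$. Hence $(d,c)$ is rigid, and so $a,b\in A\cup B$ as well. Now take any $e\in A\setminus\{c\}$. The pair $(e,c)$ is rigid, so $x\in G_{ec}$ and the first piece is a favorite of $e$. Thus $A\subseteq B$, and symmetrically $B\subseteq A$. It follows that $A=B=[n]$, so $x$ is a consensus division.
\end{proof}

\section{Hardness for Ordering Constraints}\label{sec:hard}

An \emph{ordering constraint} specifies, for each $n$, a set $P_n$ of allowed orderings of $n$ agents. If $P_n$ is empty or contains all orderings, there is nothing to decide. We call the constraint \emph{non-trivial} if neither happens for all sufficiently large $n$. A non-trivial constraint is \emph{efficiently described} if, in time polynomial in $n$, one can test membership in $P_n$ and, for large $n$, produce one allowed and one forbidden ordering. Examples include ``agent $1$ is not first'', ``agent $1$ precedes agent $2$'', ``the ordering is even'', and ``the ordering is not $(1,\dots,n)$''.

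\begin{theorem}\label{thm:hard}
For every non-trivial, efficiently described ordering constraint, it is NP-hard to distinguish between the following cases, even for piecewise uniform valuations:
\begin{itemize}
\item some allowed ordering is envy-free;
\item no allowed ordering is $0.001$-envy-free.
\end{itemize}
\end{theorem}

Since we know nothing about the constraint, the reduction must control \emph{all} envy-free orderings of the instance, even when the source formula is unsatisfiable. The next proposition provides this control.

\begin{proposition}\label{prop:swap}
Let $\varphi$ be a \textsc{3-sat} formula with $m\ge1$ clauses, let $n\ge18m+6$, and let $k\in[n-1]$. Let $\iota=(1,\dots,n)$, and obtain $\iota'$ from $\iota$ by swapping agents $k$ and $k+1$. In time polynomial in $n$, one can construct $n$ piecewise uniform valuations such that:
\begin{enumerate}
\item[(a)] every $0.001$-envy-free ordering is $\iota$ or $\iota'$;
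\item[(b)] if $\iota'$ is $0.001$-envy-free, then $\varphi$ is satisfiable;
\item[(c)] if $\varphi$ is satisfiable, then $\iota'$ is envy-free.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $\varphi$, choose a sufficiently large $n=O(m)$. Transform a forbidden ordering into an allowed one by $O(n^2)$ swaps of adjacent agents, and find a swap that leads from a forbidden to an allowed ordering. Apply Proposition~\ref{prop:swap} with the agents named so that these two orderings are $\iota$ and $\iota'$, respectively. If $\varphi$ is satisfiable, the allowed ordering $\iota'$ is envy-free. Otherwise only the forbidden ordering $\iota$ can be $0.001$-envy-free.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:swap}}

Every agent gets a home region, and the agents watch one another's regions along a single cycle. If one of them is not at home, then none is, and this requires more than $n-1$ cuts. Swapping $k$ and $k+1$ lowers the value of agent $k$, and the loss travels along the cycle until the agents encoding $\varphi$ must compete for small blocks. Two ingredients follow \citet{GHS20}: a low value is propagated along a chain of agents, and a clause is represented by three agents who cannot all be served well.

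\textbf{Agents.} Reflecting the cake and renaming the agents if necessary, assume that $k\ge n/2\ge9m+3$. The agents $1,\dots,n$ take the following roles, in this order:
\begin{itemize}
\item one \emph{padding agent};
\item for each variable of $\varphi$, one \emph{literal agent} per occurrence, with the positive occurrences first, followed by one padding agent;
\item for each clause, three \emph{clause agents}, one per occurrence in the clause;
\item padding agents up to number $k-1$ (there is at least one, as the previous items use at most $9m+1$ agents);
\item the \emph{pair}, consisting of $a=k$ and $b=k+1$, followed by padding agents up to number $n$.
\end{itemize}
Agents outside the pair are \emph{ordinary}. Literal and clause agents are \emph{active}. A \emph{unit} is either an ordinary agent or the pair.

We arrange the units in a directed cycle, and say that each unit \emph{watches} its successor. The pair watches the first clause agent. Every clause agent watches the literal agent of the same occurrence, who watches the next clause agent. The last literal agent in this sequence watches agent $k-1$. The cycle then visits the other padding agents in any order and returns to the pair. Agent $a$ acts as the watcher on behalf of the pair.

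\textbf{Regions.} Every unit has a region, and the regions are placed side by side in the order of the agents. For convenience we do not scale the cake or the valuations: an agent has density $1$ on the blocks she values and $0$ elsewhere. The region of an ordinary agent $i$ consists of the following blocks, from left to right.
\begin{center}
\begin{tabular}{lll}
\hline
Block & Length & Valued by\\
\hline
bonus & $6$ & $i$, if $i$ is active\\
alarm & $3$ & the watcher of $i$, if $i$ is active\\
two border cells & $1$ each & see below\\
left wing & $50$ & $i$\\
center & $98$, $100$ or $101$ & the watcher of $i$\\
right wing & $50$ & $i$\\
\hline
\end{tabular}
\end{center}
The center has length $98$ if the watcher is a padding agent, $101$ if she is a literal agent, and $100$ otherwise.

The region of the pair starts with a bonus of length $8$ valued by $a$. The rightmost subinterval of length $1$ of this bonus is also valued by agent $k-1$. Then comes a set $H$ of total length $200$ valued by both $a$ and $b$. It is interrupted after length $150$ by the pair's center, which has length $98$ and is valued by the pair's watcher.

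\textbf{Borders.} If $i-1$ and $i$ are ordinary, their \emph{border} is the point between the two border cells in the region of $i$. For either agent, the \emph{near cell} is the one on her side of the border and the \emph{far cell} is the other one. A literal agent values the far cells at both of her borders. The three agents of a clause are separated by two \emph{inner} borders, and each of them values her far cells at these borders only. A clause agent also values one near cell of the literal agent she watches: the left one for a positive occurrence, and the right one for a negative occurrence. We call the corresponding border of the literal agent \emph{monitored}.

This completes the instance. No agent has total value above $311$, so in a $0.001$-envy-free allocation of the normalized instance, all envy is below $1/2$ in our units. We record three facts.
\begin{enumerate}
\item[(F1)] An ordinary agent values her region at least $1$ more than the rest of the cake. The two values are at least $106$ and at most $105$ for an active agent, and $100$ and at most $99$ for a padding agent.
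\item[(F2)] Apart from her wings and the center she watches, an ordinary agent has total value at most $12$.
\item[(F3)] The center of the padding agent just before the clause agents separates the blocks that an active agent values as a watcher from her other blocks.
\end{enumerate}

An ordinary agent is \emph{settled} if her piece contains a positive length of both her wings. The pair is settled if $a$ and $b$ each receive more than $75$ of $H$. The center of a settled unit lies within a single piece belonging to that unit. For the pair, this is because the right one of its two pieces starts before coordinate $125$ of $H$ and ends after coordinate $150$.

\begin{claim}\label{clm:settled}
If all envy is below $1/2$, then every unit is settled. In particular, the ordering is $\iota$ or $\iota'$.
\end{claim}

\begin{proof}
We first show that the watcher of a settled unit is settled. An ordinary watcher sees a whole center in another agent's piece, so she obtains at least $97.5$ without any of that center. By (F2), she needs both wings. If the watcher is $a$, she obtains at least $99.5$, of which at most $11$ comes from her bonus and the alarm she watches. So $a$ has at least $88.5$ of $H$, and then $b$ has at least $88$. As the units form one cycle, either all of them are settled or none is.

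Suppose that none is. Every ordinary region has a cut in its interior. Otherwise it would lie in one piece, which by (F1) would belong to its agent, and she would be settled. This uses $n-2$ of the $n-1$ cuts, so the region of the pair is covered by at most two pieces.

One of these is worth at least $100$ to $b$, so $b$ has at least $99.5$ of $H$. One of them is worth at least $104$ to $a$, so $a$ obtains at least $103.5$. Her value outside the region is only $103$, so her piece meets the region. Because of the cut in the region of agent $k-1$, her piece does not reach the blocks she watches. Thus $a$ has at least $95.5$ of $H$, and the pair is settled, a contradiction.
\end{proof}

\begin{claim}\label{clm:sound}
Suppose that all envy is below $1/2$. If the ordering is $\iota'$, or if agent $k-1$ obtains more than $100$, then $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
All units are settled, so $a$ obtains value only from the pair's region. As $b$ has envy below $1/2$, agent $a$ has at most $100.25$ of $H$. Under $\iota'$ she has none of her bonus. If agent $k-1$ obtains more than $100$, then $a$ has at most $1$ of her bonus. In both cases $a$ obtains at most $102$.

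Suppose that the watcher of an active agent $i$ obtains at most $102$. The piece of $i$ contains her center. It cannot also contain her whole alarm, since it would then be worth at least $103$ to the watcher. So $i$ has none of her bonus. By (F3), her value comes only from her wings and far cells, and is at most $102$. By induction along the cycle, this holds for all active agents.

Say that $i-1$ \emph{wins} her border with $i$ if the cut between their pieces lies strictly to the right of the border, and that $i$ wins it otherwise. The winner owns her entire near cell, and the loser owns nothing of her far cell. Every literal agent sees a piece worth at least $101$, so she must win at least one of her borders.

Call an occurrence \emph{true} if its literal agent loses her monitored border. If an occurrence is not true, its clause agent sees a piece worth at least $101$, and must win an inner border. A clause has three agents and two inner borders, so it contains a true occurrence.

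Finally, suppose that a positive occurrence of a variable is true. Its agent loses her left border and hence wins her right one. The next literal agent of this variable then loses her left border and wins her right one, and so on. So no negative occurrence of the variable is true. The true occurrences therefore extend to a satisfying assignment.
\end{proof}

\begin{claim}\label{clm:complete}
If $\varphi$ is satisfiable, then there is an envy-free allocation with ordering $\iota'$ in which agent $k-1$ obtains $101$.
\end{claim}

\begin{proof}
Fix a satisfying assignment. We choose a winner for each border, and place the cut so that her piece ends just beyond her far cell. The literal agents of a true variable win their right borders and lose their left borders, and those of a false variable do the opposite. The padding agents between the variables make these choices compatible. In every clause, select the agent of one satisfied occurrence, and let the other two agents win one inner border each. The remaining borders are decided arbitrarily. Agent $b$ receives the first $100$ of $H$, and $a$ receives the part of the pair's region to the right of it. The pair's bonus goes to agent $k-1$, who thus obtains $101$.

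Every agent obtains at least $100$. Agents $a$ and $b$ value no piece above $100$, since each alarm of an active agent goes to her left neighbor. By (F2), an ordinary agent can only envy the piece containing the center she watches. A padding agent values this piece at most $99$. For an active agent, this piece contains no alarm that she values and, by (F3), none of her own blocks. So it is worth at most $101$ to her, and all active agents except the selected clause agents obtain $101$. For a selected clause agent the piece is worth only $100$, because her literal agent loses the monitored border.
\end{proof}

Claims~\ref{clm:settled}--\ref{clm:complete} prove Proposition~\ref{prop:swap}. Taking $k=n-1$ and using the statements about agent $k-1$, we also obtain the following.

\begin{corollary}
For piecewise uniform valuations, it is NP-hard to decide whether there is a contiguous envy-free allocation in which a given agent obtains at least a given value.
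\end{corollary}

\section{Conclusion}

In this paper, we study the set of orderings in which a cake can be divided into intervals without envy. For $n\ge4$, this set can be any non-empty family that keeps some agent out of the first position. Nevertheless, for hungry agents and large $n$, most families do not occur. In addition, no non-trivial, efficiently described constraint on the ordering is easy to test unless $\mathrm{P}=\mathrm{NP}$.

We do not have a complete description of the families that occur. A concrete first step would be to determine the smallest positive number of orderings that can fail to be envy-free for $n\ge5$ hungry agents. Theorem~\ref{thm:gap} and Corollary~\ref{cor:realize} place it between $\sqrt{(n-4)!}$ and $(n-1)!$.

Finally, for agents who are not hungry, our obstruction concerns only strict envy-freeness. Regions of zero value create many ties, and we do not know whether, for large $n$, these ties allow every non-empty family to occur without an additional agent.

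\end{document}
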